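# Sharp Model-Order Thresholds for the Conditioning of Least-Squares Hawkes Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares identification of a Hawkes process inverts an empirical Gram matrix. Rong and Nair bounded the eigenvalues of its limit as the observation time $T$ grows at a fixed model order $P$. We determine the extreme eigenvalues of the empirical matrix itself when $P$ grows with $T$, assuming only stationarity. For the Laguerre basis, the condition number stays bounded if and only if $P=O(\sqrt T)$, and the smallest eigenvalue has an exact limit governed by $P\log T/T$. Changing the initial filter state extends the well-conditioned range to exactly $P=O(T/\log T)$. For the Erlang basis, we replace the known lower bound of order $4^P$ on the condition number by exact asymptotics of order $9^P/\sqrt P$.

## I. Introduction

Spike trains, genomic sequences and order books produce events that trigger further events, and the Hawkes process [2] is the usual model for such data. Its impulse response (HIR) can be identified by least squares (LS) after expansion in $P$ causal basis functions. The numerical reliability of this step depends on the empirical Gram matrix $R_T$ of the filtered events.

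Following Wahlberg's work on linear systems [4], Rong and Nair [1, Theorem 1] studied the limit $R_*$ of $R_T$ as $T\to\infty$ with $P$ fixed. Let $\Gamma$ be the branching ratio. For the orthonormal Hawkes-Laguerre (ON-HL) model, they bounded the condition number of $R_*$ by $(1+\Gamma)^2/(1-\Gamma)^2$ at every order. For the Hawkes-Erlang model, they bounded it below by $4^{P-1}(1-\Gamma)^2/(1+\Gamma)^2$. However, recovering a general HIR requires $P$ to grow with $T$, and $R_*$ then need not describe the matrix that is inverted.

Empirical Hawkes Gram matrices of growing size have been controlled for dictionaries supported on a fixed bounded interval [5]–[7]. The recent consistency theorem of Baars, Laeven and Mandjes [7] allows $o(\sqrt T/\log T)$ temporal basis functions. These results give sufficient conditions, and they do not cover Laguerre filters, whose memory grows linearly in $P$. For Toeplitz matrices with independent entries, the order of the norm is known [8], and finer results on the extreme singular values are available when the two dimensions are comparable [9]–[11].

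We make three contributions. (i) We find exact first-order asymptotics for both extreme eigenvalues of the empirical ON-HL Gram matrix when $P=O(T/\log T)$, and show that the smallest eigenvalue tends to zero beyond this range. (ii) We find the exact asymptotics for the Erlang basis, including the constants. (iii) We show that the first loss of conditioning, at $P\asymp\sqrt T$, is caused by the zero initial state of the filter, and we remove it. We do not need the assumptions of [1] that the HIR is bounded and has a finite first moment.

Several ideas in the proofs come from earlier work. The reduction of an extreme eigenvalue to frequency-localized vectors and a Paley–Wiener variational problem follows Sen and Virág [9]. The log-determinant that appears is familiar from large deviations of Gaussian quadratic forms [12] and from Szegő's trace formula [13]. We reach it by the Hubbard–Stratonovich linearization. The Erlang analysis adapts the method of Szegő [14] and of Widom and Wilf [15] for small eigenvalues of moment matrices.

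Section II collects preliminaries. Section III states the eigenvalue asymptotics, and Section IV treats the modified initial state. Section V evaluates the formulas on an example, and Section VI concludes. All proofs are in the Appendix.

## II. Preliminaries

We write $\bar f$ for the Laplace transform of a causal function, $\|\cdot\|$ for the $L^2$, Euclidean or operator norm, and $\|\cdot\|_T$ for the norm of $L^2[0,T]$. The extreme eigenvalues are $\rho_{\min},\rho_{\max}$, and $\operatorname{cond}=\rho_{\max}/\rho_{\min}$. The abbreviation w.h.p. means with probability tending to one, and $\sim_p$ means that the ratio tends to one in probability.

### A. Hawkes Processes

Let $N$ be the stationary point process with intensity $c_0+\int_{-\infty}^{t-}\phi_0(t-u)\,dN_u$, where $c_0>0$, $\phi_0\ge0$ and $\Gamma=\int_0^\infty\phi_0<1$. Its rate is $\Lambda=c_0/(1-\Gamma)$. Put $dX_t=dN_t-\Lambda\,dt$ and $X(y)=\int y\,dX$.

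By [3], $N$ is a union of i.i.d. clusters rooted at the points of a Poisson process of rate $c_0$. The cluster size $S$ is the total progeny of a subcritical Poisson branching process, so it has a finite exponential moment. If $t_1,\dots,t_S$ are the offsets from the root, then
$$\mathrm E[X(y)X(y')]=\iint y(u)y'(u+x)\,du\,\gamma(dx),\qquad \gamma=c_0\,\mathrm E\sum_{a,b}\delta_{t_a-t_b}.\tag{2.1}$$
The measure $\gamma$ is finite, even and non-negative. Its Fourier transform is Bartlett's spectrum $\bar C(\omega)=\Lambda/|1-\bar\phi_0(i\omega)|^2$ [2]. We set
$$C_+=\sup\bar C=\gamma(\mathbb R)=\frac{\Lambda}{(1-\Gamma)^2},\qquad C_-=\inf\bar C\ge\frac{\Lambda}{(1+\Gamma)^2}.$$

### B. Laguerre and Erlang Bases

Fix $\beta>0$. The orthonormal Laguerre functions and the Erlang functions are given by
$$\bar h_j(s)=\frac{\sqrt{2\beta}}{s+\beta}\Big(\frac{\beta-s}{\beta+s}\Big)^j,\qquad g_j(t)=\beta e^{-\beta t}\frac{(\beta t)^j}{j!}.$$
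Stack them for $0\le j<P$ into vectors $h$ and $g$. Then $g=Lh$, with $L_{jk}=\sqrt{\beta/2}\,2^{-j}\binom jk$ and $(L^{-1})_{jk}=\sqrt{2/\beta}\,(-1)^{j-k}2^k\binom jk$ [1].

Let $V_P$ be the complex span of $h_0,\dots,h_{P-1}$. Introduce the angle and the group delay
$$\vartheta=2\arctan(\omega/\beta),\qquad \kappa(\omega)=\frac{d\vartheta}{d\omega}=\frac{2\beta}{\beta^2+\omega^2},$$
and write $b[\vartheta]=b(\beta\tan(\vartheta/2))$. Both $\bar C[\cdot]$ and $\kappa[\cdot]$ are even and continuous on the circle, and $\kappa[\pi]=0$. For $f=\alpha^\top h$ put $p_f(\vartheta)=\sum_j\alpha_je^{-ij\vartheta}$. Then $|\bar f(i\omega)|^2=\kappa(\omega)|p_f(\vartheta)|^2$, and we define
$$\langle b\rangle_f=\frac1{2\pi}\int_{\mathbb R} b(\omega)|\bar f(i\omega)|^2d\omega=\frac1{2\pi}\int_{-\pi}^{\pi}b[\vartheta]\,|p_f(\vartheta)|^2d\vartheta .\tag{2.2}$$

The first lemma identifies $\ell=2P/\beta$ as the memory length of $V_P$. Let $U$ be the upper triangular $P\times P$ matrix with $1/\beta$ on the diagonal and $2/\beta$ above it.

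**Lemma 1.** Let $f=\alpha^\top h\in V_P$.

(a) If $\|f\|=1$, then $\|tf\|\le\ell$, $\|f\|_{L^1}\le2\sqrt\ell$, $|\bar f(i\omega)|^2\le\ell$ and $\|f-f(\cdot-x)\|^2\le2\beta P|x|$.

(b) The tail integral $f^\sharp(t)=\int_t^\infty f$ equals $(U\alpha)^\top h(t)$, and $\|U\|\sim4P/(\pi\beta)$ as $P\to\infty$.

(c) If $P=o(T)$, then $\|a+f\|_T^2\ge(1-o(1))(T|a|^2+\|f\|^2)$, uniformly in $a\in\mathbb C$ and $f\in V_P$.

## III. Gram Matrices at Growing Model Order

This section gives the eigenvalue asymptotics for the two models of [1]. We use the following assumptions.

**A1** *Stationarity.* $N$ is as in Section II-A and is observed on $(0,T]$.

**A2** *Model order.* $P=P_T$ is deterministic, $P\to\infty$, and $P\log T/T\to\tau\in[0,\infty]$ as $T\to\infty$.

For $q=h$ or $g$, the regressor and the empirical Gram matrix of [1] are
$$\tilde\chi_q(t)=\int_{(0,t)}q(t-u)\,dN_u,\qquad R_T^q=\frac1T\int_0^T(\tilde\chi_q-\hat\chi_q)(\tilde\chi_q-\hat\chi_q)^\top dt,\tag{3.1}$$
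where $\hat\chi_q$ is the time average of $\tilde\chi_q$. The asymptotic Gram matrices are defined by $\alpha^*R_*^h\alpha=\langle\bar C\rangle_{\alpha^\top h}$ and $R_*^g=LR_*^hL^\top$.

### A. The Edge Functions

The limits involve two functions that do not depend on the process. Let $\mathcal F$ be the set of trigonometric polynomials $\varphi(x)=\sum_mb_me^{2\pi imx}$ with $\sum|b_m|^2=1$. Put $\hat\varphi(y)=\int_0^1e^{-ixy}\varphi(x)dx$ and
$$K_\varphi(\lambda)=-\frac1{2\pi}\int_{\mathbb R}\log\big(1-\lambda|\hat\varphi(y)|^2\big)dy,\qquad\lambda<\lambda_\varphi:=\|\hat\varphi\|_\infty^{-2}.$$
For $s\ge0$ define
$$\mu_-^\varphi(s)=\sup_{\lambda<0}\frac{K_\varphi(\lambda)+s}{\lambda},\qquad\mu_+^\varphi(s)=\inf_{0<\lambda<\lambda_\varphi}\frac{K_\varphi(\lambda)+s}{\lambda},\tag{3.2}$$
and let $\mu_-=\inf_{\varphi\in\mathcal F}\mu_-^\varphi$ and $\mu_+=\sup_{\varphi\in\mathcal F}\mu_+^\varphi$.

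**Lemma 2.** The functions $\mu_\pm$ are continuous and monotone, with $\mu_\pm(0)=1$, $\mu_-(\infty)=0$ and $\mu_+(\infty)=\infty$. For $s>0$, let $x_-<x_+$ be the roots of $x-1-\log x=s$. Then
$$e^{-1-s}<x_-\le\mu_-(s)<1<\mu_+(s)\le x_+.$$

### B. The Eigenvalues for ON-HL

Define $\tilde R=R_*^h+\Lambda^2U^\top U/T$ and
$$m(\tau)=\inf_{\omega\in\mathbb R}\frac{\Lambda}{|1-\bar\phi_0(i\omega)|^2}\;\mu_-\Big(\frac{2\beta\tau}{\beta^2+\omega^2}\Big).\tag{3.3}$$
By Lemma 2, $m(0)=C_-$, $m(\infty)=0$ and $m(\tau)\ge C_-e^{-1-2\tau/\beta}$.

**Theorem 1.** Suppose A1 and A2 hold.

(a) For every $\tau\in[0,\infty]$, $\rho_{\min}(R_T^h)\to m(\tau)$ in probability.

(b) If $\tau<\infty$, then
$$\rho_{\max}(R_T^h)\sim_p\frac{\Lambda}{(1-\Gamma)^2}+\frac{16\Lambda^2P^2}{\pi^2\beta^2T}.$$

(c) If $\tau=0$, then for each $\epsilon>0$, w.h.p. $(1-\epsilon)\tilde R\le R_T^h\le(1+\epsilon)\tilde R$.

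For $P=o(\sqrt T)$, the empirical condition number tends to $C_+/C_-$, so the bound of [1] carries over. For larger orders it grows like $P^2/T$, even when $N$ is a Poisson process and $R_*^h=\Lambda I$.

The smallest eigenvalue is unaffected until $P\asymp T/\log T$. To interpret (3.3), note that the filter has memory $P\kappa(\omega)$ near frequency $\omega$. It therefore averages only of order $\log T$ periodogram ordinates there, and among the order-$P$ frequency bands some carry unusually little energy.

### C. The Eigenvalues for Hawkes-Erlang

**Theorem 2.** Suppose A1 holds, and put
$$e_P=\frac{8\beta\Lambda\sqrt{2\pi P}}{3(1-\bar\phi_0(2\beta))^2}\,9^{-P}.$$

(a) For every $P\ge1$, $\;4\beta C_-9^{-P}\le\rho_{\min}(R_*^g)\le\frac\beta2C_+P\,9^{-(P-1)}$.

(b) As $P\to\infty$, $\rho_{\min}(R_*^g)\sim e_P$ and $\rho_{\max}(R_*^g)\to\beta C_+$. Hence
$$\operatorname{cond}(R_*^g)\sim\frac38\Big(\frac{1-\bar\phi_0(2\beta)}{1-\Gamma}\Big)^2\frac{9^P}{\sqrt{2\pi P}}.\tag{3.4}$$

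(c) If A2 holds with $\tau=0$, then
$$\rho_{\min}(R_T^g)\sim_pe_P,\qquad\rho_{\max}(R_T^g)\sim_p\beta C_++\frac{4\Lambda^2P^2}{\pi^2\beta T}.$$

The upper bound in (a) is smaller than the bound $\frac\beta2C_+4^{-(P-1)}$ of [1] for every $P\ge2$.

## IV. Mean-Initialized ON-HL

The regressor (3.1) treats the unobserved past as empty. Its mean therefore has a transient of length about $\ell$, which produces the term $\Lambda^2U^\top U/T$. We instead fill the past with the empirical rate $\hat\Lambda=N((0,T])/T$:
$$\check\chi(t)=\tilde\chi_h(t)+\hat\Lambda\int_t^\infty h(u)\,du.\tag{4.1}$$
This is the analogue of centering a time series before padding it with zeros. It amounts to starting the state equation of [1] at $\hat\Lambda\sqrt{2/\beta}\,[1,\dots,1]^\top$ instead of at zero. Let $\check R_T$ be the matrix (3.1) formed from $\check\chi$.

**Theorem 3.** Under A1 and A2, for every $\tau\in[0,\infty]$,
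$$\rho_{\min}(\check R_T)\to m(\tau),\qquad\rho_{\max}(\check R_T)\to C_+\,\mu_+(2\tau/\beta)$$
in probability. Moreover, $\|\check R_T-R_*^h\|\to0$ in probability if and only if $\tau=0$.

**Corollary 1.** Assume A1, and let $P_T\to\infty$ be deterministic. Then $\operatorname{cond}(R_T^h)$ is bounded in probability if and only if $P=O(\sqrt T)$. Each of $\operatorname{cond}(\check R_T)$ and $1/\rho_{\min}(R_T^h)$ is bounded in probability if and only if $P=O(T/\log T)$.

## V. Numerical Illustration

We evaluate the asymptotic formulas for the example simulated in [1]; no new simulations are reported. In that example $\Lambda=\beta=5$, $\Gamma=0.8$ and $\bar\phi_0(2\beta)\approx0.286$.

Theorem 1(b) reads $\rho_{\max}(R_T^h)\approx125+1.62P^2/T$. The transient dominates once $P$ exceeds about $8.8\sqrt T$. All orders tested in [1] lie below this level, which is consistent with the good conditioning observed there.

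Formula (3.4) gives about $10^{14}$ at $P=15$ and $5\times10^{18}$ at $P=20$. These values lie on either side of the reciprocal of double precision. This matches the report in [1] that the computed Erlang matrices are positive definite for $P\le15$ and often indefinite at $P=20$. The earlier lower bound gives $3.4\times10^9$ at $P=20$.

## VI. Conclusions and Future Work

We determined how fast the model order may grow before LS Hawkes identification becomes ill-conditioned. A start-up transient limits the ON-HL Gram matrix to orders $O(\sqrt T)$. Once it is removed, spectral fluctuations set the limit $O(T/\log T)$. The asymptotic Erlang condition number grows by a factor tending to nine per order. Rates of convergence, the optimal profiles $\varphi$ in the edge functions, and multivariate processes are not treated here.

## Appendix: Proofs

*Proof of Lemma 1.* (a) The recursion $2\beta th_j=(j+1)h_{j+1}+(2j+1)h_j+jh_{j-1}$ gives $\|tf\|\le4P/(2\beta)=\ell$. By Cauchy–Schwarz, $\|f\|_{L^1}\le\sqrt\ell\,\|(1+t/\ell)f\|\le2\sqrt\ell$ and $|\bar f(i\omega)|^2\le P\kappa(\omega)\le\ell$. Parseval's identity then gives $\|f-f(\cdot-x)\|^2\le2P(1-e^{-\beta|x|})$.

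(b) We have $h_0^\sharp=h_0/\beta$ and $(h_{j+1}+h_j)'=\beta(h_j-h_{j+1})$. Thus $h_{j+1}^\sharp-h_j^\sharp=(h_{j+1}+h_j)/\beta$, which proves the identity. The matrix $U/\ell$ is the compression of the Volterra operator $\varphi\mapsto\int_x^1\varphi$ to step functions on $P$ equal cells of $[0,1]$. That operator has norm $2/\pi$, attained at $\varphi_*(x)=\sqrt2\sin(\pi x/2)$. Hence $\|U\|\sim2\ell/\pi$, and this norm is asymptotically attained at $\alpha^\circ_j=P^{-1/2}\varphi_*(j/P)$.

(c) Expand the square, and use $\int_T^\infty|f|^2\le(\ell/T)^2\|f\|^2$ and $2|a|\|f\|_{L^1}\le2\sqrt{\ell/T}\,(T|a|^2+\|f\|^2)$. $\square$

*Proof of Lemma 2.* We have $|\hat\varphi|\le1$ and $\int|\hat\varphi|^2=2\pi$. Put
$$J_\varphi(\lambda)=\lambda K_\varphi'(\lambda)-K_\varphi(\lambda)=\frac1{2\pi}\int\Big[\frac{\lambda|\hat\varphi|^2}{1-\lambda|\hat\varphi|^2}+\log(1-\lambda|\hat\varphi|^2)\Big]dy .$$
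The integrand is non-negative and increases with $|\lambda|$ on either side of zero. It diverges almost everywhere as $\lambda\to-\infty$. At $\lambda=\lambda_\varphi$ it is not integrable near a maximum of the smooth function $|\hat\varphi|^2$. So for $s>0$ the equation $J_\varphi=s$ has exactly two roots $\lambda_-<0<\lambda_+$. The quotient in (3.2) has derivative $(J_\varphi-s)/\lambda^2$, and therefore
$$\mu_\pm^\varphi(s)=K_\varphi'(\lambda_\pm).\tag{A.1}$$
The function $K'_\varphi$ increases strictly from $0$ to $\infty$, with $K'_\varphi(0)=1$. This gives the monotonicity, the comparison with $1$, and the values at $s=0$ and $s=\infty$.

By convexity, $K_\varphi(\lambda)\le-\log(1-\lambda)$ for $\lambda<1$. Taking $\lambda=1-1/x_\pm$ in (3.2) gives the bounds by $x_\pm$, and hence continuity at $0$. Also $\log x_->-1-s$. Finally, the $\mu_-^\varphi$ are convex, the $\mu_+^\varphi$ are concave, and both are locally bounded uniformly in $\varphi$. They are thus uniformly Lipschitz on compact subsets of $(0,\infty)$. $\square$

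### A. Two Quadratic Forms

Write $\nu=\log T$, and let $c$ denote positive constants. For $f=\alpha^\top h$ put $Y_f(t)=\int_{(0,T]}f(t-u)\,dX_u$. On $[0,T]$, the regressor $\alpha^\top\tilde\chi_h$ differs from $Y_f-\Lambda f^\sharp$ by a constant almost everywhere. Therefore
$$\alpha^*R_T^h\alpha=\frac1T\min_{a\in\mathbb C}\|Y_f-\Lambda f^\sharp-a\|_T^2,\qquad\alpha^*\check R_T\alpha=\frac1T\min_{a\in\mathbb C}\|Y_f+(\hat\Lambda-\Lambda)f^\sharp-a\|_T^2.\tag{A.2}$$
Let $\hat Y_f$ be the orthogonal projection of $Y_f$ onto $\mathbb C+V_P$ in $L^2[0,T]$, where $\mathbb C$ stands for the constant functions. Define
$$Q^+(f)=\frac1T\int_0^\infty|Y_f|^2dt,\qquad Q_P^-(f)=\frac1T\|Y_f-\hat Y_f\|_T^2\le Q^+(f).$$
Since $f^\sharp\in V_P$, both forms in (A.2) are at least $Q_P^-(f)$.

Lemmas 3 and 4 compute exponential moments of these forms for one $f$. Lemma 5 treats frequency-localized functions, and Lemma 6 passes to all of $V_P$. Lemmas 3 and 4 hold along arbitrary sequences, so their estimates are uniform over families that satisfy the hypotheses uniformly.

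**Lemma 3.** Let $\mathbf k=\mathbf k_T$ be a deterministic map from $[0,T]$ to a real separable Hilbert space, with $\|\mathbf k(u)\|^2\le2/T$ and $\|\mathbf k(u)-\mathbf k(v)\|^2\le|u-v|$. Let $\xi=\int_{(0,T]}\mathbf k\,dX$ have covariance operator $\Sigma$ with $\|\Sigma\|=O(1/\nu)$, and put $Q=\|\xi\|^2$. Then $\Pr(Q>\nu)\le e^{-c\nu^2}$ for large $T$. For every fixed real $\theta$ with $\limsup2\theta\nu\|\Sigma\|<1$,
$$\mathcal E(\theta):=\mathrm E[T^{\theta Q};Q\le\nu]\;\sim\;\mathcal D(\theta):=\det(I-2\theta\nu\Sigma)^{-1/2}.$$

*Proof.* Let $y$ be complex and supported in $[0,T]$, with $\|y\|_\infty\le\epsilon_0$ for a small fixed $\epsilon_0$. Put $y_s=\sum_{a\le S}y(s+t_a)$. The Poisson exponential formula gives $\mathrm Ee^{X(y)}=\exp\{c_0\int\mathrm E[e^{y_s}-1-y_s]ds\}$. Since $\int\mathrm E[|y_s|^3e^{|y_s|}]ds\le\mathrm E[S^3e^{\epsilon_0S}]\int|y|^3$, we obtain
$$\mathrm Ee^{X(y)}=\exp\Big\{\tfrac12\mathrm E[X(y)^2]+O\Big(\int|y|^3\Big)\Big\}.\tag{A.3}$$

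Let $\zeta$ be a centered Gaussian process on $[0,T]$, independent of $N$, with covariance $\langle\mathbf k(u),\mathbf k(v)\rangle$. Its variance is at most $2/T$, and its covering number at radius $\epsilon$ is at most $1+T/\epsilon^2$. By Dudley's entropy bound [16, Ch. 1], it has a continuous version with $\mathrm E\|\zeta\|_\infty=O(\sqrt{\nu/T})$. The Borell–TIS inequality [16, Ch. 2] gives $\Pr(\|\zeta\|_\infty>\mathrm E\|\zeta\|_\infty+x)\le e^{-Tx^2/4}$. Hence
$$\Pr(\|\zeta\|_\infty>\tfrac12T^{-2/5})\le e^{-cT^{1/5}}.\tag{A.4}$$
Put $G=\{\|\zeta\|_\infty\le T^{-2/5}\}$ and
$$\Phi_\theta=\mathrm E_\zeta\big[1_G\,e^{\sqrt{2\theta\nu}\,X(\zeta)}\big],$$
where the square root is imaginary for $\theta<0$.

On $G$ we have $\int|\zeta|^3\le T^{-1/5}$. By Fubini's theorem and (A.3), $\mathrm E\Phi_\theta\sim\mathrm E_\zeta[1_GT^{\theta V}]$, where $V=\mathrm E[X(\zeta)^2\mid\zeta]$. The variable $V$ has the law of $\sum\sigma_jZ_j^2$, where the $\sigma_j$ are the eigenvalues of $\Sigma$ and the $Z_j$ are independent standard normals. Thus $\mathrm E_\zeta T^{\theta V}=\mathcal D(\theta)$.

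Since $\operatorname{tr}\Sigma\le2C_+$, we have $|\log\mathcal D(\theta')|=O(\nu)$ for all $\theta'$ near $\theta$. Hölder's inequality and (A.4) therefore allow us to drop $1_G$, so
$$\mathrm E\Phi_\theta\sim\mathcal D(\theta).\tag{A.5}$$

Given $N$, the variable $X(\zeta)$ is centered normal with variance $Q$. For $\theta\le0$ this gives $|\Phi_\theta-T^{\theta Q}|\le\Pr(G^c)$. For $\theta>0$, the exponential tilt shifts $\zeta(u)$ by $\sqrt{2\theta\nu}\langle\xi,\mathbf k(u)\rangle$, whose modulus is at most $2\sqrt{\theta\nu Q/T}$. By (A.4),
$$\Phi_\theta=(1-o(1))T^{\theta Q}\quad\text{uniformly for }\theta\ge0,\ \theta Q\le\nu^2.\tag{A.6}$$

As $G$ is symmetric, the exponential in $\Phi_\theta$ can be replaced by a hyperbolic cosine. So $\Phi_\theta$ increases with $\theta\ge0$, and on $\{Q>\nu\}$ we get $\Phi_\theta\ge\Phi_{\theta\nu/Q}\ge\frac12T^{\theta\nu}$. Markov's inequality and (A.5), with a small $\theta>0$, prove the tail bound.

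The case $\theta\le0$ now follows. For $\theta>0$, take $p>1$ close to $1$. Jensen's inequality gives $\Phi_\theta^p\le\Phi_{p^2\theta}$, so
$$\mathrm E[\Phi_\theta;Q>\nu]\le(\mathrm E\Phi_{p^2\theta})^{1/p}\Pr(Q>\nu)^{1-1/p}.$$
This is smaller than any power of $T$. Combining (A.5) and (A.6) finishes the proof. $\square$

Regard $L^2([0,\infty);\mathbb C)$ as a real Hilbert space. Then $Q^+(f)$ corresponds to $\mathbf k(u)=T^{-1/2}f(\cdot-u)$, and $Q_P^-(f)$ corresponds to a deterministic orthogonal projection of this map. Call the two covariance operators $\Sigma^\pm$. For unit $f$ and $P=o(T)$, Lemma 1(a) verifies the two conditions on $\mathbf k$, also for a direct sum of two such maps.

Put $\Xi(x)=-\log(1-x)/x$ with $\Xi(0)=1$, and define
$$w_f(\omega)=\tfrac12\big(|\bar f(i\omega)|^2+|\bar f(-i\omega)|^2\big),\qquad a_f=2\nu w_f\bar C/T.$$

**Lemma 4.** Let $0<\tau<\infty$, and let $f=f_T\in V_P$ be deterministic with $\|f\|=1$. Then $2\nu\|\Sigma^\pm\|\le\|a_f\|_\infty+o(1)=O(1)$. If $\limsup\theta\|a_f\|_\infty<1$, then for both $Q^+(f)$ and $Q^-_P(f)$,
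$$\nu^{-1}\log\mathcal E(\theta)=\theta\,\langle\bar C\,\Xi(\theta a_f)\rangle_f+o(1).\tag{A.7}$$

*Proof.* Let $r_f(x)=\operatorname{Re}\int f(t+x)f(t)^*dt$. Its Fourier transform is $w_f$, and it satisfies $|r_f|\le1$ and $\|r_f\|_{L^1}\le4\ell$.

*The norm.* Let $\mathcal A$ be convolution with $f$, acting on real functions. Then $\mathcal A^*\mathcal A$ is the Fourier multiplier $w_f$. For a unit vector $v$, the function $y=\mathcal A^*v$ satisfies $|y|\le1$, $\|y\|^2\le\ell$ and $\mathrm EX(y)^2\le\sup w_f\bar C$.

By (2.1), the covariance of $X(y1_{[0,T]})$ and $X(y1_{[0,T]^c})$ has modulus at most $\int\min(|x|,\ell)\gamma(dx)=o(\ell)$. Hence
$$T\langle v,\Sigma^+v\rangle=\mathrm EX(y1_{[0,T]})^2\le\sup w_f\bar C+o(\ell).$$
This proves the norm bound, because $\Sigma^-$ is a compression of $\Sigma^+$.

*The form $Q^+$.* For fixed $n\ge1$, (2.1) gives, with $u_{n+1}=u_1$,
$$T^n\operatorname{tr}(\Sigma^+)^n=\int\prod_{j=1}^n1\{u_j,u_j+x_j\in[0,T]\}\,r_f(u_{j+1}-u_j-x_j)\,du_j\,\gamma(dx_j).$$
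Use as variables $u_1$, the $x_j$, and $y_j=u_{j+1}-u_j-x_j$ for $j<n$. The measure of the admissible $u_1$ differs from $T$ by at most $\sum\min(T,|x_j|)+\sum\min(T,|y_j|)$. We have $\int\min(1,|x|/T)\gamma(dx)\to0$ and
$$\int\min(1,|y|/T)|r_f(y)|dy\le2\|f\|_{L^1}\int\min(1,t/T)|f|\,dt\le4\sqrt\ell\cdot\ell\sqrt{2/T}=o(\ell).$$
Bounding the last factor $r_f$ by $1$ in the error term, we get
$$T^n\operatorname{tr}(\Sigma^+)^n=\frac T{2\pi}\int(w_f\bar C)^nd\omega+o(T\ell^{n-1}).$$
Thus $\sum_j\sigma_jF(2\nu\sigma_j)=\langle\bar CF(a_f)\rangle_f+o(1)$ for every polynomial $F$. By the norm bound and Weierstrass approximation, this also holds for $F(x)=\Xi(\theta x)$. Since $\nu^{-1}\log\mathcal D(\theta)=\theta\sum\sigma_j\Xi(2\theta\nu\sigma_j)$, Lemma 3 gives (A.7).

*The form $Q_P^-$.* We have $T(Q^+-Q_P^-)=\int_T^\infty|Y_f|^2+\|\hat Y_f\|_T^2$ and $\mathrm E|Y_f(t)|^2\le C_+\int_{t-T}^t|f|^2\le C_+$. The first term therefore has mean at most $C_+\int t|f|^2\le C_+\ell$. For the second, test $Y_f$ against $\mathbb C+V_P$ and use Lemma 1(a),(c):
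$$\|\hat Y_f\|_T^2\le(1+o(1))\Big(\frac1T\Big|\int_0^TY_f\Big|^2+4\int_0^T\frac{|Y_f|^2}{(1+t/\ell)^2}dt\Big).$$
The bracket has mean at most $C_+\|f\|_{L^1}^2+4C_+\ell\le8C_+\ell$.

So $\operatorname{tr}\Sigma^+-\operatorname{tr}\Sigma^-=O(\ell/T)$. The ordered eigenvalues of $\Sigma^-$ do not exceed those of $\Sigma^+$. The two values of $\log\mathcal D(\theta)$ thus differ by $O(\nu\ell/T)=O(1)$, which proves (A.7) for $Q^-_P$. $\square$

### B. Wave Packets

For $\varphi\in\mathcal F$ and an angle $\eta$, define the packet of order $P$ by
$$\psi_{\varphi,\eta}=P^{-1/2}\sum_{j<P}\varphi(j/P)e^{ij\eta}h_j.$$
It has unit norm once $P>2\deg\varphi$. Riemann sums and summation by parts give, for $\psi=\psi_{\varphi,\eta}$,
$$P^{-1}|p_\psi(\eta+y/P)|^2\to|\hat\varphi(y)|^2,\qquad P^{-1}|p_\psi(\eta+y/P)|^2\le\frac{c_\varphi}{(1+|y|)^2}\quad(|y|\le\pi P).\tag{A.8}$$
The convergence is locally uniform in $y$. In particular, $\langle b\rangle_\psi-b[\eta]\to0$ uniformly in $\eta$ whenever $b[\cdot]$ is continuous on the circle. Put $b_\pm=\bar C\,\mu_\pm(\tau\kappa)$.

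**Lemma 5.** Let $0<\tau<\infty$, $\varphi\in\mathcal F$ and $\epsilon>0$.

(a) W.h.p., every $\psi=\psi_{\varphi,\eta}$ with $\eta\in(2\pi/P)\mathbb Z$ satisfies $Q_P^-(\psi)\ge\langle b_-\rangle_\psi-\epsilon$ and $Q^+(\psi)\le\langle b_+\rangle_\psi+\epsilon$.

(b) Fix $\eta\in(0,\pi)$, either sign, and either form $Q\in\{Q^+,Q_P^-\}$. W.h.p. some $\eta'\in[\eta,\eta+1/\nu]$ satisfies $|Q(\psi_{\varphi,\eta'})-\bar C[\eta]\,\mu_\pm^\varphi(\tau\kappa[\eta])|\le\epsilon$.

*Proof.* Consider centers $\eta_T\to\eta$ in $[-\pi,\pi]$ with $P|\eta_T|\to\infty$. Put $\bar c=\bar C[\eta]$ and $s=\tau\kappa[\eta]$.

If $|\eta|<\pi$, the two peaks of $w_\psi$ separate on the angular scale $1/P$. By (A.8), $a_\psi[\eta_T+y/P]\to\bar cs|\hat\varphi(y)|^2$ and $\|a_\psi\|_\infty\to\bar cs/\lambda_\varphi$. If $|\eta|=\pi$, then $s=0$ and $\|a_\psi\|_\infty\to0$. Lemma 4 and dominated convergence give, for $\theta\bar cs<\lambda_\varphi$,
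$$\nu^{-1}\log\mathcal E(\theta)\to\mathcal M(\theta):=K_\varphi(\theta\bar cs)/s,\tag{A.9}$$
where $\mathcal M(\theta)=\theta\bar c$ if $s=0$.

(a) Let $x_\pm'=b_\pm[\eta]\pm\epsilon/2$. There is an admissible $\theta$ of the corresponding sign with $\theta x'_\pm-\mathcal M(\theta)>1$. For $s>0$ this follows from (3.2) with $\lambda=\theta\bar cs$. For $s=0$, take $|\theta|$ large. Markov's inequality and the tail bound of Lemma 3 show that $\Pr(Q_P^-\le x'_-)$ and $\Pr(Q^+\ge x'_+)$ are $o(1/T)$.

By passing to convergent subsequences, the failure probability is $o(1/T)$ uniformly over grid points with $\nu/P<|\eta|\le\pi$. There are at most $P\le T$ of these.

At the remaining $O(\nu)$ grid points, (A.7) gives $\nu^{-1}\log\mathcal E(\theta)\le\theta\langle\bar C\rangle_\psi+c\theta^2+o(1)$ for small $|\theta|$. Hence $\Pr(|Q-\langle\bar C\rangle_\psi|>\epsilon)$ decays as a power of $T$. Since $b_-\le\bar C\le b_+$, a union bound proves (a).

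(b) By (A.1), we can choose $\lambda$ strictly between $0$ and $\lambda_\pm$ so that $x=\bar cK_\varphi'(\lambda)$ is within $\epsilon/2$ of the target. For $\theta=\lambda/(\bar cs)$ we have $\mathcal M'(\theta)=x$ and $\theta x-\mathcal M(\theta)=J_\varphi(\lambda)/s<1$. Choose $\delta\in(0,\epsilon/2)$ with
$$\theta x+|\theta|\delta<1+\mathcal M(\theta).\tag{A.10}$$
For $1\le k\le P/\nu^4$, put $\eta_k=\eta+k\nu^3/P$, $\psi_k=\psi_{\varphi,\eta_k}$, $Q_k=Q(\psi_k)$ and
$$W_k=T^{\theta Q_k}1\{|Q_k-x|\le\delta\}.$$

For $t>0$, the ranges $\pm(Q_k-x)>\delta$ contribute at most $T^{\mathcal M(\theta\pm t)\mp tx-t\delta+o(1)}$ to $\mathcal E_k(\theta)$. For small $t$ this is negligible, because $\mathcal M'(\theta)=x$. Thus, uniformly in $k$,
$$\mathrm EW_k\sim\mathcal D_k(\theta)=T^{\mathcal M(\theta)+o(1)}.\tag{A.11}$$

Next we bound the cross-covariance $\Sigma_{kl}$ of the vectors $\xi_k,\xi_l$ associated with $Q_k,Q_l$, for $k\ne l$. Projections do not increase the Hilbert–Schmidt norm, so we may take $Q=Q^+$. By (2.1), $T\Sigma_{kl}$ is the $\gamma(dz)$-integral of the operators $\int_{\mathcal I}\psi_k(\cdot-u)\otimes\psi_l(\cdot-u-z)du$, where $\mathcal I=[0,T]\cap[-z,T-z]$. The squared Hilbert–Schmidt norm of each is
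$$\int_{\mathcal I}\int_{\mathcal I}r_{\psi_k}(u-v)\,r_{\psi_l}(u-v)\,du\,dv\le\mathrm E\min\big(T^2,4|\Omega_k-\Omega_l|^{-2}\big),$$
where the $\Omega_k$ are independent with densities $w_{\psi_k}/2\pi$.

By (A.8), the angle corresponding to $|\Omega_k|$ is within $\nu^3/(3P)$ of $\eta_k$, except with probability $O(\nu^{-3})$. Outside these exceptional events, $|\Omega_k-\Omega_l|\ge\beta\nu^3/(6P)$. Hence $\|\Sigma_{kl}\|_{\rm HS}^2=O(\nu^{-3})$.

Lemma 3 therefore applies to $(\xi_k,\xi_l)$ with the same $\theta$. By the Schur complement formula, the joint determinant is the product of the two separate determinants times $1+O(\nu^2\|\Sigma_{kl}\|_{\rm HS}^2)=1+o(1)$. So, uniformly in $k\neq l$,
$$\mathrm EW_kW_l\le\mathrm E[T^{\theta(Q_k+Q_l)};Q_k+Q_l\le\nu]=(1+o(1))\,\mathrm EW_k\,\mathrm EW_l.$$
Also $W_k\le T^{\theta x+|\theta|\delta}=o(\sum_l\mathrm EW_l)$ by (A.10) and (A.11). It follows that $\operatorname{Var}\sum W_k=o((\mathrm E\sum W_k)^2)$. By Chebyshev's inequality, w.h.p. some $W_k$ is positive. $\square$

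**Lemma 6.** Let $0\le\tau<\infty$ and $\epsilon>0$. W.h.p., every unit $f\in V_P$ satisfies
$$\langle b_-\rangle_f-\epsilon\le Q_P^-(f)\le Q^+(f)\le\langle b_+\rangle_f+\epsilon.$$

*Proof.* First let $\tau>0$. Put $M=\lceil\delta P\rceil$ and $n=P+M$, and define $b'_\pm$ as $b_\pm$ with $(1+\delta)\tau$ in place of $\tau$. By Lemma 2, we can fix $\delta\in(0,1)$ so that $\|b'_\pm-b_\pm\|_\infty\le\epsilon$.

*Splitting into frequency bands.* Let $\mathcal Z$ be the filter with transfer function $(\beta-s)/(\beta+s)$. It is a causal isometry of $L^2[0,\infty)$, and hence a contraction of $L^2[0,T]$. It satisfies $\mathcal Zh_j=h_{j+1}$, $\mathcal Z1=1-\sqrt{2/\beta}\,h_0$ and $\mathcal ZY_f=Y_{\mathcal Zf}$. For $l\in\mathbb Z/n\mathbb Z$ and $\vartheta_l=2\pi l/n$, define
$$\Psi_l=(nM)^{-1/2}\sum_{k=0}^{M-1}e^{ik\vartheta_l}\mathcal Z^k,\qquad f_l=\Psi_lf\in V_n.$$
Discrete orthogonality gives $\sum_l\|\Psi_ly\|_T^2=M^{-1}\sum_k\|\mathcal Z^ky\|_T^2\le\|y\|_T^2$, with equality for the norm on $[0,\infty)$. Moreover, $\Psi_l$ maps $\mathbb C+V_P$ into $\mathbb C+V_n$. Consequently, for bounded $b$,
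$$Q_P^-(f)\ge\sum_lQ_n^-(f_l),\qquad Q^+(f)=\sum_lQ^+(f_l),\qquad\langle b\rangle_f=\sum_l\langle b\rangle_{f_l}.\tag{A.12}$$

*Reduction to finitely many profiles.* The order-$n$ packets $\psi_{1,\vartheta_k}$ form an orthonormal basis of $V_n$. The coefficients of $f_l$ in this basis are $n^{-1/2}p_{f_l}(\vartheta_k)$. If $k$ and $l$ are at cyclic distance $d\ge1$, summing the geometric series gives
$$|p_{f_l}(\vartheta_k)|^2\le\frac{n}{4Md^2}|p_f(\vartheta_k)|^2.$$
Deleting the coefficients with $d>D$ therefore has total squared error, summed over $l$, at most $n/(2MD)\le1/(\delta D)$. What remains of $f_l$ is a multiple of some $\psi_{\varphi,\vartheta_l}$ with $\deg\varphi\le D$.

Fix $\epsilon_1\in(0,1/8]$. Take $D$ large, and take a sufficiently fine finite net $\mathcal F_0$ of the profiles of degree at most $D$. Neither depends on $T$ or $f$. We obtain multiples $f'_l$ of packets $\psi_{\varphi_l,\vartheta_l}$, with $\varphi_l\in\mathcal F_0$, such that $\sum\|f'_l\|^2\le1$ and $\sum\|f_l-f'_l\|^2\le\epsilon_1^2$. Every Hermitian form $B$ on $V_n$ then satisfies
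$$\Big|\sum_lB(f_l)-\sum_lB(f'_l)\Big|\le2\epsilon_1\|B\|.\tag{A.13}$$

*Conclusion.* Work on the event of Lemma 5(a) at order $n$, for all $\varphi\in\mathcal F_0$. Let $q$ be the norm of $Q^+$ on $V_P$. Since $V_n\subset V_P\oplus\mathcal Z^PV_P$ and $Q^+$ is invariant under $\mathcal Z$, its norm on $V_n$ is at most $2q$. By (A.12) and (A.13), $q\le\|b'_+\|_\infty+\epsilon+4\epsilon_1q$, so $q\le2(\|b_+'\|_\infty+\epsilon)$.

The forms $B=Q^+-\langle b'_+\rangle$ and $B=\langle b'_-\rangle-Q_n^-$ thus have norms bounded by a constant independent of $\epsilon_1$. Both satisfy $\sum B(f'_l)\le\epsilon$. For small $\epsilon_1$, (A.12) and (A.13) prove the claim with $3\epsilon$ in place of $\epsilon$.

If $\tau=0$, apply this result at order $P'=\lceil\tau'T/\nu\rceil$, which eventually exceeds $P$. Use $Q_{P'}^-\le Q_P^-$ on $V_P$, and let $\tau'\downarrow0$. $\square$

### C. Proofs of the Theorems

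The Gram matrices are real and symmetric, so complex test vectors give the same extreme Rayleigh quotients as real ones.

*Proof of Theorem 1.* (a) Let $\tau<\infty$. By (A.2) and Lemma 6, w.h.p. $\rho_{\min}(R_T^h)\ge\inf b_--\epsilon=m(\tau)-\epsilon$.

For the upper bound, (A.2) gives
$$(\alpha^*R_T^h\alpha)^{1/2}\le Q^+(f)^{1/2}+\Lambda\|U\alpha\|/\sqrt T.$$
Take a packet with a fixed profile and a center in a compact subset of $(0,\pi)$. The partial sums of its coefficients are $O(P^{-1/2})$, so $\|U\alpha\|=O(1)$. Apply Lemma 5(b) to $Q^+$ if $\tau>0$, and Lemma 6 with (A.8) if $\tau=0$. In both cases, w.h.p.
$$\rho_{\min}(R_T^h)\le\bar C[\eta]\,\mu_-^\varphi(\tau\kappa[\eta])+\epsilon.$$
By continuity and evenness, the infimum of the first term over $\varphi\in\mathcal F$ and $\eta\in(0,\pi)$ is $m(\tau)$.

If $\tau=\infty$, then for every finite $\tau'>0$ the Gram matrix of order $\lceil\tau'T/\nu\rceil$ is eventually a principal submatrix of $R_T^h$. Thus w.h.p. $\rho_{\min}(R_T^h)\le m(\tau')+\epsilon$. Finally, $m(\tau')\le C_+\mu_-(2\tau'/\beta)\to0$ as $\tau'\to\infty$.

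(c) For $\tau<\infty$, Pythagoras' theorem in (A.2) gives
$$\alpha^*R_T^h\alpha=Q_P^-(f)+T^{-1}\min_a\|\hat Y_f-\Lambda f^\sharp-a\|_T^2.$$
By Lemma 1(b),(c), uniformly over unit $\alpha$,
$$\alpha^*R_T^h\alpha=Q_P^-(f)+\Big((1+o(1))\frac{\Lambda\|U\alpha\|}{\sqrt T}+\Delta_f\Big)^2,\qquad\Delta_f^2\le Q^+(f)-Q_P^-(f).\tag{A.14}$$
If $\tau=0$, Lemma 6 gives $Q_P^-(f)=\alpha^*R_*^h\alpha+o_p(1)$ and $\Delta_f=o_p(1)$, uniformly in $\alpha$. Since $R_*^h\ge C_-I$, part (c) follows.

(b) If $0<\tau<\infty$, then $Q_P^-(f)$ and $\Delta_f$ are uniformly $O_p(1)$, while $\|U\|^2/T\to\infty$. The claim follows from (A.14) and Lemma 1(b).

If $\tau=0$, use (c) and $\rho_{\max}(\tilde R)\le C_++\Lambda^2\|U\|^2/T$. The vector $\alpha^\circ$ from the proof of Lemma 1 asymptotically attains the second term. It also attains the first. Indeed, summation by parts gives $p_f=O(P^{-1/2})$ away from $\vartheta=0$, so $\langle\bar C\rangle_f\to\bar C(0)=C_+$. $\square$

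*Proof of Theorem 2.* Put $n=P-1$ and $H=L^{-1}L^{-\top}$. For any positive definite $R$,
$$\frac1{\rho_{\min}(LRL^\top)}=\rho_{\max}(R^{-1/2}HR^{-1/2}),\qquad H_{jk}=\frac1{\pi\beta}\int_0^{2\pi}(2e^{ix}-1)^j(2e^{-ix}-1)^kdx.$$
We have $\operatorname{tr}H\le\frac2\beta\sum_{j<P}9^j\le9^P/(4\beta)$. By Cauchy–Schwarz, $H_{nn}=\frac2\beta\sum_k\binom nk^24^k\ge2\cdot9^n/(\beta P)$. Since $C_-I\le R_*^h\le C_+I$, this proves (a).

By Theorem 1(c), we may replace $R_T^g$ by $L\tilde RL^\top$ in (c). We prove (b) and (c) together.

*The smallest eigenvalue.* The function $|2e^{ix}-1|^2=5-4\cos x$ has its unique maximum $9$ at $x=\pi$. Laplace's method gives, for fixed $a,b\ge0$,
$$H_{nn}\sim\frac{3\cdot9^n}{\beta\sqrt{2\pi n}},\qquad\frac{H_{n-a,n-b}}{H_{nn}}\to\Big(-\frac13\Big)^{a+b}.$$
The first relation also gives $\sum_{j\le n-a}H_{jj}/H_{nn}\to\frac98\,9^{-a}$. Since $H$ is positive semidefinite, it follows that $\|H/H_{nn}-vv^\top\|\to0$, where $v_j=(-1/3)^{n-j}$. Thus, uniformly over $R\ge C_-I$,
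$$1/\rho_{\min}(LRL^\top)=H_{nn}\big(v^\top R^{-1}v+o(1)\big).\tag{A.15}$$

Define $F(z)=\sqrt\Lambda\big/\big(1-\bar\phi_0(\beta\frac{1-z}{1+z})\big)$. Both $F$ and $1/F$ are analytic in the unit disc and continuous on its closure. For $\mathsf p(z)=\sum_a\alpha_{n-a}z^a$, we have $v^\top\alpha=\mathsf p(-1/3)$. Since $\bar C$ is even, $\alpha^*R_*^h\alpha$ is the squared Hardy-space norm of $\mathsf pF$.

Polynomial multiples of $F$ are dense in the Hardy space, and evaluation at $-1/3$ has squared norm $9/8$ there. Therefore
$$v^\top(R_*^h)^{-1}v=\max_\alpha\frac{|v^\top\alpha|^2}{\alpha^*R_*^h\alpha}\to\frac9{8F(-1/3)^2}=\frac{9(1-\bar\phi_0(2\beta))^2}{8\Lambda}.$$
The same limit holds for $\tilde R$. The upper bound follows from $\tilde R\ge R_*^h$. For the lower bound, each fixed polynomial $\mathsf p$ has $\|U\alpha\|^2=O(P)=o(T)$. Substituting in (A.15) gives $e_P$ in both cases.

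*The largest eigenvalue.* The non-negative matrix $\sqrt{2/\beta}\,L$ has row sums $1$ and column sums at most $2$. Hence $\|L\|^2\le\beta$. For a real unit vector $a$ and $f=a^\top g$,
$$a^\top R_*^ga=\langle\bar C\rangle_f\le\beta C_+,\qquad a^\top L\tilde RL^\top a=\langle\bar C\rangle_f+\Lambda^2\|f^\sharp\|^2/T.$$
From $g_j^\sharp=\beta^{-1}\sum_{k\le j}g_k$ we get $f^\sharp=\frac12((U+I/\beta)a)^\top g$. So $\|f^\sharp\|^2\le(1+o(1))4P^2/(\pi^2\beta)$.

Both bounds are asymptotically attained at $a=\alpha^\circ$. Extend this vector by zeros. Then $f(t)/\beta$ is the mean of $\alpha_j^\circ$ for a Poisson index $j$ with mean $\beta t$. Thus $f\ge0$, and by the law of large numbers $\sqrt Pf(Px/\beta+y)\to\beta\varphi_*(x)$ for $0<x<1$ and fixed $y$. Fatou's lemma gives
$$\liminf\langle\bar C\rangle_f=\liminf\iint f(t)f(t+y)\,dt\,\gamma(dy)\ge\beta C_+,$$
$$\liminf\frac{\|f^\sharp\|^2}{P^2}\ge\frac1\beta\int_0^1\Big(\int_x^1\varphi_*\Big)^2dx=\frac4{\pi^2\beta}.\qquad\square$$

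*Proof of Theorem 3.* Let $\tau<\infty$. Since $\mathrm E(\hat\Lambda-\Lambda)^2\le C_+/T$, we have $|\hat\Lambda-\Lambda|\|U\|/\sqrt T=O_p(P/T)$. By (A.2) and Lemma 6, uniformly over unit $\alpha$,
$$Q_P^-(f)\le\alpha^*\check R_T\alpha\le Q^+(f)+o_p(1).$$
Lemma 6 thus confines the spectrum to $[\inf b_--\epsilon,\,\sup b_++\epsilon]$ w.h.p. Here $\sup b_+=C_+\mu_+(2\tau/\beta)$, because $\bar C$ and $\kappa$ are both maximal at $\omega=0$.

If $\tau>0$, Lemma 5(b) shows that both $\inf b_-$ and $\sup b_+$ are attained in the limit. We apply it to $Q^+$ at the lower end and to $Q_P^-$ at the upper end. If $\tau=0$, then $b_\pm=\bar C$, so $\|\check R_T-R_*^h\|\to0$ in probability, and (A.8) identifies the limits. The case $\tau=\infty$ follows from principal submatrices, as in Theorem 1(a).

For $\tau>0$, the limit of $\rho_{\max}(\check R_T)$ exceeds $C_+\ge\|R_*^h\|$. This rules out convergence in norm. $\square$

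*Proof of Corollary 1.* Every sequence of times $T\to\infty$ has a subsequence along which $P\log T/T$ and $P/\sqrt T$ converge in $[0,\infty]$. Apply Theorems 1 and 3 and Lemma 2 along it. The only case left is $\operatorname{cond}(R_T^h)$ with $\tau=\infty$. There the condition number is at least that of the principal submatrix of order $\lceil T/\log T\rceil$, which diverges by Theorem 1. $\square$
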